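# Finitary completeness for fuzzy attribute implications under parameterizations of finite width

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vychodil proved that an Armstrong-style calculus for fuzzy attribute implications parameterized by isotone Galois connections is complete when the lattice of degrees and the set of attributes are finite. We prove that it is complete for finite theories over every complete residuated lattice and every set of attributes, provided that the parameterization has *finite width*. This covers all finite parameterizations and all those generated by a finite group and finitely many intensive operators. For finitely many attributes, it covers all finitely generated parameterizations in which no attribute can raise its own degree. For a chain of degrees, finitely many attributes, and finitely many generators with strict entries, finite width is also necessary. On the unit interval, with finitely many attributes and finitely many semialgebraic generators, finite width makes entailment from finite rational theories decidable, while one additional generator can make it $\Pi^1_1$-complete. We also characterize the parameterizations for which the calculus is complete for all theories.

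## 1 Introduction

A fuzzy attribute implication $A\Rightarrow B$ states that whatever has the attributes to the degrees given by $A$ has them to the degrees given by $B$. In the framework of Vychodil [15], the meaning of such a rule depends on a monoid of isotone Galois connections, called a parameterization: the rule also asserts $f(A)\Rightarrow f(B)$ for each lower adjoint $f$ in the monoid. The completeness theorem [15, Theorem 18] says that one axiom scheme and two inference rules derive all consequences of a theory. It assumes that the lattice $L$ of degrees and the set $Y$ of attributes are finite.

The assumption excludes the unit interval, and it cannot simply be deleted. If the parameterization is generated by the modifier "more or less", $a\mapsto\sqrt a$, then a rule forcing the degree $1/2$ forces all its iterated roots, and hence the degree $1$. No finite proof reaches that degree.

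Earlier work deals with infinite lattices in three ways. First, one may add an infinitary inference rule [1, 10], see also [15, Remark 5]. Second, one may use an algebraic lattice, compact formulas, and adjoints preserving compactness [17]; related calculi appear in [5, 14]. In $[0,1]^Y$, however, only the empty fuzzy set is compact. Third, [16] proves finitary completeness and decidability results for one parameterization, multiplication by rational degrees, over the Łukasiewicz and Goguen algebras.

We keep the finitary calculus of [15] and ask for which parameterizations it is complete. We obtain the following results.

1. The calculus is complete for finite theories, in the ordinary and in the graded sense, for all $L$ and $Y$ and every parameterization of finite width (Theorem 9). This is our main result, and it contains the theorem of [15]. It applies to every parameterization generated by finitely many of the multiplications, differences, and rotations of [15, Example 1].
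2. Suppose that $L$ is a chain, $Y$ is finite, and there are finitely many generators whose entries are strictly increasing where positive. Then finite width is equivalent to completeness for finite theories, and it can be tested on products of at most $|Y|$ generators (Theorem 11).
3. For $L=[0,1]$, finite $Y$, and finitely many semialgebraic generators, finite width makes entailment from finite rational theories decidable (Theorem 13). Adding the operator $a\mapsto\min(1,2a)$ can make it $\Pi^1_1$-complete, so that no sound effective calculus is complete (Theorem 15). Without strictness, completeness is an undecidable property of the generators (Theorem 16).
4. For unrestricted theories, elementary conditions on ideals characterize both kinds of completeness, with no assumptions on $L$, $Y$, or the parameterization (Theorem 4).

Multiplication by all rational degrees does not have finite width, so our main result complements [16] rather than containing it.

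Well-quasi-orders have been used for related purposes. Blok and van Alten [2] apply Higman's theorem to integral residuated structures, Ehrenfeucht, Haussler, and Rozenberg [8] obtain regularity of languages from well-quasi-orders, and well-foundedness arguments give termination of fuzzy logic programs [6]. Our operators may increase their arguments, and we handle this by combining Higman's lemma with Dilworth's theorem. Finite width is a uniformly bounded form of the branch condition of [4].

Section 2 fixes notation and Section 3 treats arbitrary theories. Section 4 proves the main theorem and its converse, Section 5 concerns decidability, and Section 6 gives examples.

## 2 Preliminaries

### 2.1 Parameterized Implications

Let $L$ be a complete residuated lattice with multiplication $\otimes$ and residuum $\to$, and let $Y\ne\emptyset$. The fuzzy sets $A\in L^Y$ are ordered componentwise by $\subseteq$, with bounds $0_Y$ and $1_Y$. We write $\{a/y\}$ for the fuzzy set with degree $a$ at $y$ and $0$ elsewhere. For $\mathrm{Sub}(B,M)=\bigwedge_y(B(y)\to M(y))$, we have $c\otimes B\subseteq M$ iff $c\le\mathrm{Sub}(B,M)$.

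By an *operator* we mean a map $f\colon L^Y\to L^Y$ preserving all unions, including the empty one. Equivalently, $f$ has an upper adjoint $g$, that is, $f(A)\subseteq B$ iff $A\subseteq g(B)$. Since $f$ determines $g$, we regard a *parameterization* as a monoid $S$ of operators containing the identity. The monoid generated by $H$ is denoted by $\langle H\rangle$. An operator is *intensive* if $f(A)\subseteq A$ for all $A$. The *entries* of $f$ are the maps $f_{zy}\colon L\to L$ given by $f_{zy}(a)=f(\{a/y\})(z)$. They satisfy

$$f(A)(z)=\bigvee_y f_{zy}(A(y)),\qquad (fh)_{zy}=\bigvee_x f_{zx}h_{xy}.\tag{1}$$

Fix $S$. A *theory* $\Sigma$ is a set of formulas $E\Rightarrow F$ with $E,F\in L^Y$. The *instances* of $E\Rightarrow F$ are the formulas $f(E)\Rightarrow f(F)$ with $f\in S$. We call $M\in L^Y$ a *model* of $\Sigma$ if $f(E)\subseteq M$ implies $f(F)\subseteq M$ for every instance of a formula of $\Sigma$. We write $\Sigma\models A\Rightarrow B$ if every model of $\Sigma$ is a model of $A\Rightarrow B$.

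The *calculus* has the axioms $A\Rightarrow B$ for $B\subseteq A$, and the rules

$$\frac{A\Rightarrow B,\quad B\cup C\Rightarrow D}{A\cup C\Rightarrow D}\ \text{(cut)},\qquad\qquad\frac{A\Rightarrow B}{f(A)\Rightarrow f(B)}\ (f\in S).$$

Provability is denoted by $\vdash$, and the provability degree is $|A\Rightarrow B|_\Sigma=\bigvee\{c;\ \Sigma\vdash A\Rightarrow c\otimes B\}$.

The following facts hold for all $L$ and $Y$ [15, Theorems 5, 7, 17, and 22]. The calculus is sound. There is a least model $[A]_\Sigma$ containing $A$, and $\Sigma\models A\Rightarrow B$ iff $B\subseteq[A]_\Sigma$. The degree of entailment is

$$\|A\Rightarrow B\|_\Sigma=\bigvee\{c;\ \Sigma\models A\Rightarrow c\otimes B\}=\mathrm{Sub}(B,[A]_\Sigma).\tag{2}$$

The calculus is *complete for* $\Sigma$ if every formula entailed by $\Sigma$ is provable from $\Sigma$. It is *Pavelka complete for* $\Sigma$ if the two degrees agree on every formula.

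### 2.2 Well-Quasi-Orders

A sequence $x_0,x_1,\dots$ in an ordered set is *bad* if $x_k\not\le x_n$ whenever $n<k$. An ordered set is *dually wqo* if it has no infinite bad sequence. Equivalently, each infinite sequence in it has an infinite non-increasing subsequence. This property passes to subsets, isotone images, finite unions, and finite products. We use two classical theorems.

- **Higman's lemma** [9]. In any infinite sequence of words over a finite alphabet, some word is a scattered subword of a later one.
- **Dilworth's theorem** [7]. A finite ordered set whose antichains have at most $N$ elements can be partitioned into at most $N$ chains.

We abbreviate the ascending chain condition by ACC. The next lemma is standard.

**Lemma 1.** *Let $O$ be a dually wqo subset of a complete lattice.*

*(i) The set of suprema of subsets of $O$ satisfies ACC.*

*(ii) $O$ is a finite union of downward directed sets.*

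*Proof.* (i) Given suprema $z_0<z_1<\cdots$, choose $x_n\in O$ with $x_n\le z_{n+1}$ and $x_n\not\le z_n$. The sequence $(x_n)$ is bad.

(ii) There is no infinite chain $Q_0\supsetneq Q_1\supsetneq\cdots$ of upper subsets of $O$, because elements $x_n\in Q_n\setminus Q_{n+1}$ would form a bad sequence. If (ii) fails, take a minimal upper subset $Q$ for which it fails. Some $x,x'\in Q$ have no common lower bound in $Q$. Then $Q$ is the union of the smaller upper sets $Q\setminus{\downarrow}x$ and $Q\setminus{\downarrow}x'$, a contradiction. ∎

## 3 Completeness for Arbitrary Theories

We begin by describing provability in terms of ideals. An *ideal* is a non-empty, downward closed subset of $L^Y$ which is closed under binary unions.

**Definition 2.** A *stage from $A$* is the last member of a finite sequence $A=A_0,\dots,A_n$ in which $A_i=A_{i-1}\cup f_i(F_i)$ for some $E_i\Rightarrow F_i\in\Sigma$ and $f_i\in S$ with $f_i(E_i)\subseteq A_{i-1}$.

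An ideal $\mathcal I$ is *closed under* $E\Rightarrow F$ if $f(E)\in\mathcal I$ implies $f(F)\in\mathcal I$ for all $f\in S$. It is *stable* if there is $A\in\mathcal I$ such that each $f\in S$ with $f(A)\in\mathcal I$ maps $\mathcal I$ into $\mathcal I$.

**Lemma 3.** *The stages from $A$ are closed under binary unions. The set $\mathcal I_\Sigma(A)=\{B;\ \Sigma\vdash A\Rightarrow B\}$ consists of the fuzzy sets contained in a stage from $A$. It is the least ideal which contains $A$ and is closed under $\Sigma$. If it has a greatest element, that element is $[A]_\Sigma$.*

*Proof.* To obtain the union of two stages, perform the steps of the second after those of the first. Hence the fuzzy sets contained in stages form an ideal $\mathcal J$. By construction, it is the least ideal containing $A$ and closed under $\Sigma$.

Cut applied to $f_i(E_i)\Rightarrow f_i(F_i)$ and the axiom $f_i(F_i)\cup A_{i-1}\Rightarrow A_i$ gives $A_{i-1}\Rightarrow A_i$. Transitivity is a special case of cut, so $\mathcal J\subseteq\mathcal I_\Sigma(A)$.

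Conversely, the formulas under which $\mathcal J$ is closed include the axioms and $\Sigma$. They are preserved by cut because operators preserve unions, and by the second rule because $S$ is a monoid. So $\mathcal J$ is closed under each provable $A\Rightarrow B$, and taking the identity for $f$ gives $B\in\mathcal J$.

A greatest element of $\mathcal J$ is a model containing $A$. By soundness, it is contained in $[A]_\Sigma$. ∎

**Theorem 4.** *Let $L$, $Y$, and $S$ be arbitrary.*

*(i) The calculus is complete for all theories iff every stable ideal has a greatest element.*

*(ii) It is Pavelka complete for all theories iff every stable ideal $\mathcal I$, with $M=\bigcup\mathcal I$, satisfies:*

- *(P1) $\bigvee\{c;\ c\otimes M\in\mathcal I\}=1$;*
- *(P2) for each $B\not\subseteq M$, there is $f\in S$ with $f(M)\in\mathcal I$ and $f(B)\notin\mathcal I$.*

*Proof.* Each $\mathcal I_\Sigma(A)$ is stable, since $A\Rightarrow f(B)$ is provable from $A\Rightarrow f(A)$ and $A\Rightarrow B$. Conversely, a stable ideal $\mathcal I$ with witness $A$ is closed under $\Sigma_{\mathcal I}=\{A\Rightarrow C;\ C\in\mathcal I\}$, and so it equals $\mathcal I_{\Sigma_{\mathcal I}}(A)$. Now (i) follows from Lemma 3.

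Assume (P1) and (P2), and let $\mathcal I=\mathcal I_\Sigma(A)$. Suppose that $h(E)\subseteq M$ and $h(F)\not\subseteq M$ for some $E\Rightarrow F\in\Sigma$ and $h\in S$. By (P2), there is $f$ with $fh(E)\subseteq f(M)\in\mathcal I$ and $fh(F)\notin\mathcal I$, which is impossible. Thus $M$ is a model, and soundness gives $M=[A]_\Sigma$. For $d=\mathrm{Sub}(B,M)$ we have $c\otimes d\otimes B\subseteq c\otimes M$. So (P1) yields $|A\Rightarrow B|_\Sigma\ge d=\|A\Rightarrow B\|_\Sigma$. The reverse inequality is soundness.

Now assume Pavelka completeness, and let $\mathcal I$ be stable with witness $A$. Since $\Sigma_{\mathcal I}\models A\Rightarrow M$, we get (P1). If (P2) fails for $B$, then $\mathcal I$ is closed under $\Sigma'=\Sigma_{\mathcal I}\cup\{M\Rightarrow B\}$, so $\mathcal I_{\Sigma'}(A)=\mathcal I$. Hence $|A\Rightarrow B|_{\Sigma'}\le\mathrm{Sub}(B,M)<1$, although $\Sigma'\models A\Rightarrow B$. ∎

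**Definition 5.** $S$ is *self-reinforcing* if $f_{yy}(a)\not\le a$ for some $f\in S$, $y\in Y$, and $a\in L$.

**Corollary 6.** *Let $Y$ be finite and let $S$ not be self-reinforcing. The calculus is complete for all theories iff $L$ satisfies ACC.*

*Proof.* Under ACC, every ideal of $L^Y$ has a greatest element. If $a_0<a_1<\cdots$ has supremum $a$, then the formulas $0_Y\Rightarrow\{a_n/y\}$ entail $0_Y\Rightarrow\{a/y\}$. However, each stage from $0_Y$ has degree at most some $a_n$ at $y$. ∎

For these parameterizations, completeness on the unit interval therefore requires a restriction on theories.

## 4 Parameterizations of Finite Width

**Definition 7.** Let $H$ be a finite set of operators. An *$H$-trajectory from $A$* is a sequence $Z_0=A,Z_1,\dots,Z_\ell$ with $Z_t=s_t(Z_{t-1})$ and $s_t\in H$. The set $H$ has *finite width* if for each $A$ there is $N$ such that no $H$-trajectory from $A$ has a bad subsequence with more than $N$ members.

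A parameterization $S$ has *finite width* if there is a finite set $H$ of finite width such that each $f\in S$ is the pointwise union of a subset of $\langle H\rangle$.

We do not require $H\subseteq S$. The condition only compares fuzzy sets on the same trajectory. The next lemma shows that it also controls those on different trajectories.

**Lemma 8.** *Let $H$ have finite width, let $A,M\in L^Y$, and put $O=\{h(A);\ h\in\langle H\rangle\}$.*

*(i) The orbit $O$ is dually wqo.*

*(ii) There are only finitely many sets $R(X)=\{h\in\langle H\rangle;\ h(X)\subseteq M\}$ with $X\in O$.*

*Proof.* We first show that, for every infinite sequence of pairs $(X_n,h_n)\in O\times\langle H\rangle$,

$$h_k(X_k)\subseteq h_n(X_k)\quad\text{for some } n<k.\tag{3}$$

Let $N$ be the bound for $A$. It also applies to trajectories from members of $O$, since these are final segments of trajectories from $A$.

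For each pair $(X,h)$ in the sequence, write $h=s_\ell\cdots s_1$ with $s_t\in H$, and let $Z_0=X,\dots,Z_\ell$ be the corresponding trajectory. Order its positions by putting $t\sqsubseteq t'$ iff $t\le t'$ and $Z_{t'}\subseteq Z_t$. Antichains correspond to bad subsequences. Dilworth's theorem therefore gives a coloring $\gamma\colon\{0,\dots,\ell\}\to\{1,\dots,N\}$ such that

$$t\le t'\text{ and }\gamma(t)=\gamma(t')\quad\text{imply}\quad Z_{t'}\subseteq Z_t.\tag{4}$$

Assign to the pair the word of length $\ell$ whose $t$-th letter is $(\gamma(t-1),s_t,\gamma(t))$. Pass to an infinite subsequence on which the first color $\gamma(0)$ and the last color $\gamma(\ell)$ are constant. By Higman's lemma, it contains indices $n<k$ such that the $n$-th word is a scattered subword of the $k$-th.

From now on, $\ell,s_t,Z_t,\gamma$ refer to the $k$-th pair. Let $t_1<\dots<t_r$ be the matched positions, so that $h_n=s_{t_r}\cdots s_{t_1}$. Put $t_0=0$ and $t_{r+1}=\ell+1$. Consecutive letters of the $n$-th word share a color, and the two trajectories have the same first and last colors. Hence

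$$\gamma(t_i)=\gamma(t_{i+1}-1)\qquad(0\le i\le r),$$

also when $r=0$. By (4), $Z_{t_{i+1}-1}\subseteq Z_{t_i}$. Thus $Z_{t_{i+1}}\subseteq s_{t_{i+1}}(Z_{t_i})$ for $i<r$, and $Z_\ell\subseteq Z_{t_r}$. Induction gives $Z_\ell\subseteq s_{t_r}\cdots s_{t_1}(Z_0)$, which is (3).

Taking $X_n=A$ for all $n$ proves (i).

If (ii) fails, then (i) provides $X_0\supseteq X_1\supseteq\cdots$ in $O$ with pairwise distinct sets $R(X_n)$. These sets increase, so we may choose $h_n\in R(X_{n+1})\setminus R(X_n)$. By (3), there are $n<k$ with

$$h_k(X_k)\subseteq h_n(X_k)\subseteq h_n(X_{n+1})\subseteq M.$$

This contradicts $h_k\notin R(X_k)$. ∎

**Theorem 9.** *Let $L$ be any complete residuated lattice, $Y$ any non-empty set, and $S$ a parameterization of finite width. Let $\Sigma$ be finite or, more generally, have finitely many distinct consequents. Then, for all $A,B\in L^Y$,*

$$\Sigma\models A\Rightarrow B\quad\text{iff}\quad\Sigma\vdash A\Rightarrow B.$$

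*Moreover, $\Sigma\vdash A\Rightarrow c\otimes B$ for $c=\|A\Rightarrow B\|_\Sigma$, so the calculus is Pavelka complete for $\Sigma$.*

*Proof.* Take $H$ as in Definition 7. Let $O$ consist of $A$ and all $h(F)$, where $h\in\langle H\rangle$ and $F$ is a consequent in $\Sigma$. By Lemma 8(i), $O$ is a finite union of dually wqo sets, and so it is dually wqo.

Each $f(F)$ with $f\in S$ is a union of members of $O$, and hence so is each stage from $A$. By Lemma 1(i), the stages satisfy ACC. They are closed under binary unions, so there is a greatest one. By Lemma 3, it equals $[A]_\Sigma$, and $A\Rightarrow B$ is provable for all $B\subseteq[A]_\Sigma$. The graded statement follows from (2). ∎

The proof also shows how to reach $[A]_\Sigma$. Starting with $A$, one repeatedly adds the consequent of a violated instance. This process terminates however the instances are chosen.

**Theorem 10.** *$S$ has finite width in each of the following cases.*

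*(i) $S$ is finite.*

*(ii) $S$ is generated by a finite group $\Gamma$ of order automorphisms of $L^Y$ and finitely many intensive operators.*

*(iii) $Y$ is finite, and $S$ is finitely generated and not self-reinforcing.*

*Proof.* (i) Take $H=S$. A trajectory has at most $|S|$ distinct members.

(ii) Let $H$ consist of $\Gamma$ and the intensive generators. Along a trajectory, let $\pi_t\in\Gamma$ be obtained from $s_t\cdots s_1$ by deleting the factors outside $\Gamma$. Deleting intensive factors can only increase a product, so $Z_{t'}\subseteq\pi_{t'}\pi_t^{-1}(Z_t)$ for $t\le t'$. The members of a bad subsequence therefore have distinct $\pi_t$, and $N=|\Gamma|$ works.

(iii) Put $p_y(A)=\{A(y)/y\}$. Let $H$ consist of all $p_z s p_y$, where $s$ is a generator and $y,z\in Y$. Each generator is a union of members of $H$, and composition distributes over unions. So each member of $S$ is a union of members of $\langle H\rangle$.

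In an $H$-trajectory, each $Z_t$ with $t\ge1$ has the form $\{a/y\}$. Suppose that $1\le t<t'$, $Z_t=\{a/y\}$, and $Z_{t'}=\{b/y\}$. Since $p_zsp_y\subseteq s$, we have $b\le f_{yy}(a)\le a$ for some $f\in S$. Hence $N=|Y|+1$ works. ∎

If $L$ and $Y$ are finite, then so are $S$ and $\Sigma$. Thus case (i) already contains [15, Theorem 18].

Case (iii) has a converse. For a chain $L$, call an isotone map $\varphi\colon L\to L$ with $\varphi(0)=0$ *strict* if $a<b$ and $\varphi(b)>0$ imply $\varphi(a)<\varphi(b)$. Łukasiewicz and Goguen multiplications by constants are strict, as are powers, roots, and the zero map.

**Theorem 11.** *Let $L$ be a chain, let $Y$ be finite, and let $S$ be generated by finitely many operators whose entries are all strict. The following are equivalent.*

*(i) The calculus is complete for all finite theories.*

*(ii) It is complete for each theory consisting of one formula $0_Y\Rightarrow\{a/y\}$.*

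*(iii) $S$ is not self-reinforcing.*

*(iv) $f_{yy}(a)\le a$ for all $y$, all $a$, and all products $f$ of at most $|Y|$ generators.*

*(v) $S$ has finite width.*

*Proof.* Theorems 10 and 9 give (iii) ⇒ (v) ⇒ (i). The implications (i) ⇒ (ii) and (iii) ⇒ (iv) are trivial.

(ii) ⇒ (iii). Strict maps on a chain are closed under composition and finite maxima. By (1), all entries of members of $S$ are strict. Suppose that $f_{yy}(a)>a$ for some $f\in S$, and put $m=\bigvee_{h\in S}h_{yy}(a)$. Then $m>a$.

Every model of $0_Y\Rightarrow\{a/y\}$ contains $\{m/y\}$. By (ii) and Lemma 3, so does some stage from $0_Y$. Such a stage is a finite union of fuzzy sets $h(\{a/y\})$. As $L$ is a chain, $m=h_{yy}(a)$ for some $h\in S$. Now (1) and strictness give

$$(hh)_{yy}(a)\ge h_{yy}(m)>h_{yy}(a)=m,$$

contrary to the definition of $m$.

(iv) ⇒ (iii). For generators $s_1,\dots,s_n$, the entry $(s_n\cdots s_1)_{yy}$ is the supremum of the maps

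$$(s_n)_{y_ny_{n-1}}\cdots(s_1)_{y_1y_0}\qquad\text{with } y_0=y_n=y.$$

If $n\ge1$, there are $i<j\le i+|Y|$ with $y_i=y_j$. By (iv), the factors numbered $i+1,\dots,j$ compose to a map below the identity. Deleting them yields a shorter product of the same form which is at least as large. By induction on $n$, every such product is below the identity. ∎

Lemma 8 can also be applied to one attribute at a time. For formulas of finite support, this allows infinitely many generators and consequents. In the next theorem, we identify $L$ with $L^{\{y\}}$.

**Theorem 12.** *Let $H$ be a finite set of operators on $L$ which has finite width. Suppose that each $f\in S$ preserves finiteness of supports, and that each entry of $f$ is a pointwise supremum of members of $\langle H\rangle$. Let $\Sigma$ be a theory whose antecedents have finite supports and whose consequents together use finitely many degrees. If $B$ has finite support and $\Sigma\models A\Rightarrow B$, then $\Sigma\vdash A\Rightarrow B$.*

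*Proof.* Let $O\subseteq L$ be the union of the $\langle H\rangle$-orbits of those degrees. It is dually wqo by Lemma 8. Let $M$ be the union of all stages from $A$.

For fixed $y$, the degrees of the stages at $y$ form a directed set. By (1), they are suprema of subsets of $O\cup\{A(y)\}$. By Lemma 1(i), one of them equals $M(y)$. Hence every fuzzy set of finite support contained in $M$ is contained in a stage. Applied to the antecedents of instances, this shows that $M$ is a model. Thus $B\subseteq M$, and $B$ is contained in a stage. ∎

## 5 Decidability and Its Limits

In this section, $L=[0,1]$ and $Y$ is finite. The choice of $\otimes$ does not affect $\models$ or $\vdash$. A formula is *rational* if all its degrees are rational. An operator is *semialgebraic* if its graph is given by a first-order formula, without parameters, over the ordered field of reals. By Tarski's theorem [13], truth of sentences in this field is decidable. In particular, condition (iv) of Theorem 11 is decidable for semialgebraic generators.

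Theorem 9 alone does not decide entailment, since checking a model involves infinitely many instances. We use the familiar method of searching for a finitely described inductive invariant, as in [3].

**Theorem 13.** *There is an algorithm which, given a finite set $G$ of semialgebraic operators, a finite rational theory $\Sigma$, and a rational formula $A\Rightarrow B$, decides whether $\Sigma\models A\Rightarrow B$ under $S=\langle G\rangle$, provided that $S$ has finite width.*

*Proof.* We run two searches in parallel. The first enumerates finite sequences of instances, each given by a word over $G$ and a formula of $\Sigma$. Using Tarski's theorem, it tests whether the sequence produces a stage from $A$ containing $B$. By Theorem 9 and Lemma 3, it succeeds iff $\Sigma\models A\Rightarrow B$.

For the second search, call a subset of $L^Y$ a *box* if it is a product of intervals of the form $[a,1]$ or $(a,1]$. A *certificate* consists of a fuzzy set $M$ with $A\subseteq M$ and $B\not\subseteq M$, and a finite union $W$ of sets $Q\times{\downarrow}Z$, where $Q$ is a box and $Z\in L^Y$, such that:

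- (a) $(E,F)\in W$ for all $E\Rightarrow F\in\Sigma$;
- (b) if $(C,D)\in W$ and $s\in G$, then $(s(C),s(D))\in W$;
- (c) if $(C,D)\in W$ and $C\subseteq M$, then $D\subseteq M$.

These conditions make $M$ a model of $\Sigma$, so a certificate refutes the entailment. For each $k$, the existence of a certificate with at most $k$ terms in the union is a first-order sentence about the reals. The second search tests these sentences in turn. It remains to show that every model $M$ with $A\subseteq M$ and $B\not\subseteq M$ is part of a certificate.

Let $\widehat Z$ be the intersection of all $g(M)$, where $g$ is the upper adjoint of some $f\in S$ with $f(Z)\subseteq M$. Then $Z\subseteq\widehat Z$, and $f(Z)\subseteq M$ implies $f(\widehat Z)\subseteq M$. Applying the last fact to the operators $fs$ gives $s(\widehat Z)\subseteq\widehat{s(Z)}$ for $s\in S$. It follows that

$$W=\bigcup\bigl\{{\uparrow}f(E)\times{\downarrow}\widehat{f(F)};\ E\Rightarrow F\in\Sigma,\ f\in S\bigr\}$$

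satisfies (a)–(c). We show that $W$ has the required form. Take $H$ as in Definition 7; the algorithm does not need to know it.

First, there are only finitely many fuzzy sets $\widehat{f(F)}$. Each member of $S$ is a union of members of $\langle H\rangle$, so $\widehat Z$ is determined by $R(Z)=\{h\in\langle H\rangle;\ h(Z)\subseteq M\}$. The fuzzy set $f(F)$ is a union of members $X$ of the $\langle H\rangle$-orbit of $F$, and $R(f(F))$ is the intersection of the corresponding sets $R(X)$. By Lemma 8(ii), there are finitely many such intersections.

Second, let $K$ consist of $0$ and all degrees occurring in the $\langle H\rangle$-orbits of the antecedents of $\Sigma$. By Lemma 8(i), $K$ is a dually wqo chain, so each of its non-empty subsets has a maximum. Hence all $f(E)$ lie in the dually wqo set $K^Y$. By Lemma 1(ii), those $f(E)$ paired with a fixed value of $\widehat{f(F)}$ form a finite union of downward directed sets $P$. Since $Y$ is finite,

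$${\uparrow}P=\prod_{y\in Y}{\uparrow}\{X(y);\ X\in P\},$$

which is a box. ∎

Our negative results use nondeterministic counter machines. Each instruction leads from a state $p$ to a state $q$. It increments a counter, decrements a positive counter, checks that a counter is zero, or prints a bit. On input $e$, the first counter starts at $e$ and the others at $0$. A run is accepting if it ends in a designated state.

Counter machines can accept any recursively enumerable set [11]. Consequently, for each uniformly decidable family $\Lambda_e\subseteq\{0,1\}^*$, there is a machine whose accepting runs on $e$ print exactly the reversals of the words in $\Lambda_e$. It guesses and prints a word, stores its code in a counter, and then checks membership.

Call an operator *simple* if it acts on each attribute separately by a continuous piecewise linear map with finitely many pieces and rational vertices.

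**Lemma 14.** *For each counter machine, there are a finite set $Y_0$, a rational $T\in L^{Y_0}$, a computable sequence of rational $E_e\in L^{Y_0}$, and a simple operator $s_i$ for each instruction $i$, with the following properties. Here $s_w=s_{i_n}\cdots s_{i_1}$ for $w=i_1\dots i_n$.*

*(i) Each component $\varphi$ of $s_i$ satisfies $\varphi(x)\le2x$, and all degrees in $s_w(E_e)$ are at least $1/2$.*

*(ii) $s_w(E_e)\subseteq T$ iff $w$ is an accepting run on $e$.*

*Proof.* For $t\in[0,1]$, write $\bar t=(2+t)/4$, so that $\bar0=1/2$ and $\bar1=3/4$. Let $Y_0$ contain each state, and two attributes $c^+,c^-$ for each counter $c$. The *code* of a configuration has degree $\bar0$ at the current state and $\bar1$ at the other states. If $c$ holds $n$, the code has degree $\overline{1-2^{-n}}$ at $c^+$ and $\overline{2^{-n}}$ at $c^-$. Let $E_e$ code the initial configuration on $e$. Let $T$ have degree $\bar0$ at the accepting state and $\bar1$ elsewhere.

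Let $i$ lead from $p$ to $q$. Put $b_q=\bar0$, and $b_r=\bar1$ for states $r\ne q$. Each component of $s_i$ fixes $0$ and $1$ and linearly interpolates the values below. Components not listed are identities.

| Instruction | Attribute | Values |
|---|---|---|
| any | $p$ | $\bar0\mapsto b_p,\quad\bar1\mapsto1$ |
| any | state $r\ne p$ | $\bar0\mapsto b_r,\quad\bar1\mapsto b_r$ |
| increment $c$ | $c^+$ | $\bar0\mapsto\overline{1/2},\quad\bar1\mapsto\bar1$ |
| increment $c$ | $c^-$ | $\bar0\mapsto\bar0,\quad\bar1\mapsto\overline{1/2}$ |
| decrement $c$ | $c^+$ | $\bar0\mapsto\bar0,\quad\overline{1/2}\mapsto\bar0,\quad\bar1\mapsto\bar1$ |
| decrement $c$ | $c^-$ | $\bar0\mapsto\bar0,\quad\overline{1/2}\mapsto\bar1,\quad\bar1\mapsto1$ |
| check $c=0$ | $c^+$ | $\bar0\mapsto\bar0,\quad\overline{1/2}\mapsto1$ |

All components are isotone, are linear on $[0,1/2]$, and map $[1/2,1]$ into itself. This gives (i).

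If $i$ is executable in a configuration, then $s_i$ maps its code to the code of the next configuration. Otherwise, $s_i$ produces the degree $1$ at some attribute. That degree persists under all further instructions and exceeds every degree in $T$. Finally, a code is contained in $T$ iff its state is accepting. This gives (ii). ∎

**Theorem 15.** *There are a finite set $Y$ and a finite set $G$ of intensive simple operators with the following property. Let $d(A)(y)=\min(1,2A(y))$. Under $\langle G\cup\{d\}\rangle$, entailment of one rational formula by another is $\Pi^1_1$-complete.*

*Proof.* The problem is in $\Pi^1_1$, because it consists of a universal quantifier over $M\in[0,1]^Y$ followed by an arithmetical condition.

Let $P\subseteq\mathbb N$ be $\Pi^1_1$-complete. By Kleene's normal form [12], there is a decidable relation $\rho$ such that $e\in P$ iff each sequence in $\mathbb N^{\mathbb N}$ has a finite initial segment $\sigma$ with $\rho(e,\sigma)$. Encode a sequence $k_1,k_2,\dots$ by the bits $1^{k_1}01^{k_2}0\cdots$. Read as binary expansions, the codes of infinite sequences give each point of $[0,1)$ exactly once. We thus obtain a uniformly decidable family $\Lambda_e$ such that

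$$e\in P\quad\text{iff}\quad[0,1)=\bigcup_{u\in\Lambda_e}J_u,\qquad\text{where } J_u=[0.u,\ 0.u+2^{-|u|}).\tag{5}$$

Apply Lemma 14 to a machine printing the reversals of the words in $\Lambda_e$. Put $Y=Y_0\cup\{o,\kappa\}$ with two new attributes. Extend $s_i$ to $o$ by the component which vanishes on $[0,3/8]$, fixes $1$, satisfies

$$\bar t\mapsto\overline{(t+b)/2}\ \text{ if $i$ prints } b,\qquad\bar t\mapsto\bar t\ \text{ if $i$ does not print}\qquad(t\in[0,1]),$$

and is linear on the two remaining intervals. This component is also at most $2x$.

Let $h_i$ act as $\frac12s_i$ on $Y_0\cup\{o\}$. At $\kappa$, let it interpolate $0\mapsto0$, $\frac12\mapsto\frac14$, $1\mapsto1$. The operators $h_i$ are simple and intensive, and they form $G$. The composite $dh_i$ acts as $s_i$ on $Y_0\cup\{o\}$ and fixes the degree $\frac12$ at $\kappa$. Put

$$E'_e=E_e\cup\{\bar0/o,\tfrac12/\kappa\},\qquad F=\{\bar1/o\},\qquad M_t=T\cup\{\bar t/o,\tfrac12/\kappa\}\quad(t\in[0,1]).$$

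We determine when $M_t$ is a model of $E'_e\Rightarrow F$. List the generators defining an instance in order of application, and take the longest initial segment of the form $h_{i_1},d,\dots,h_{i_n},d$, with $n\ge0$. After this segment, the antecedent has degree $\frac12$ at $\kappa$, and the consequent is $\{a/o\}$ with $a\le\frac34$. There are three cases.

1. *The list continues with $d$.* The degree of the antecedent at $\kappa$ becomes $1$ and stays $1$. The instance holds in $M_t$.
2. *The list continues with some $h_i$.* The degree of the consequent at $o$ drops to at most $\frac38$. By maximality of the segment, the list then ends or continues with some $h_j$, which makes the consequent $0_Y$. Again the instance holds in $M_t$.
3. *The list ends.* Let $u$ be the reversal of the word printed by $w=i_1\dots i_n$. The antecedent is contained in $M_t$ iff $w$ is an accepting run on $e$ and $0.u\le t$. The consequent is contained in $M_t$ iff $0.u+2^{-|u|}\le t$.

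So $M_t$ is a model iff $t$ lies in no $J_u$ with $u\in\Lambda_e$. In particular, $M_1$ is a model. The least model containing $M_0$ therefore lies between $M_0$ and $M_1$, and so it is $M_t$ for the least uncovered $t$. It contains $F$ iff $t=1$. By (5), $E'_e\Rightarrow F$ entails $M_0\Rightarrow F$ iff $e\in P$. ∎

*Remark 1.* Under $\langle G\rangle$, the calculus is complete for finite theories, and entailment from finite rational theories is decidable (Theorems 9, 10, and 13). After $d$ is added, this entailment is not even arithmetical. Hence no sound calculus with recursively enumerable provability captures it.

The last theorem shows that no effective test for completeness, such as the one in Theorem 11, can cover all semialgebraic generators.

**Theorem 16.** *Given a finite set $G$ of semialgebraic operators, it is undecidable whether the calculus for $\langle G\rangle$ is complete for all finite theories. The same holds for completeness for all theories.*

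*Proof.* Apply Lemma 14 to a machine accepting an undecidable set, and put $Y=Y_0\cup\{o\}$. Let $\varphi_0(x)=\min(1,2x)$ and $\varphi_1(x)=\max(0,2x-1)$. The set $G_e$ consists of the maps which fix $0_Y$ and act on $X\ne0_Y$ as follows:

- the maps $s_i$, extended by the identity at $o$;
- the map $r$, which is the identity on $Y_0$ and interpolates $0\mapsto0$, $\frac12\mapsto\frac34$, $1\mapsto1$ at $o$;
- $p_{y,b}(X)=E_e\cup\{\varphi_b(X(y))/o\}$, for $y\in Y$ and $b\in\{0,1\}$;
- $v(X)=\{X(o)/o\}$ if $X|_{Y_0}\subseteq T$, and $v(X)=1_Y$ otherwise;
- $\tau(X)=1_Y$.

All of them preserve unions and are semialgebraic.

Suppose that $w$ is an accepting run on $e$. Let $E\Rightarrow F$ be a formula which is not an axiom, so that $E(y)<F(y)$ for some $y$. The interval $[E(y),F(y)]$ contains a dyadic interval. Hence a non-empty composition of $\varphi_0$ and $\varphi_1$ sends $E(y)$ to $0$ and $F(y)$ to $1$. Apply the corresponding operators $p_{y,b_1},p_{o,b_2},\dots,p_{o,b_n}$, followed by $s_w$, $v$, and $\tau$. The resulting instance is $0_Y\Rightarrow1_Y$, from which every formula is provable. A theory consisting of axioms entails only axioms. So the calculus is complete for all theories.

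Suppose now that $e$ is not accepted. Call $X$ *locked* if $X|_{Y_0}\supseteq s_w(E_e)$ for some $w$. By Lemma 14, a locked $X$ satisfies $X|_{Y_0}\not\subseteq T$. Thus every generator maps locked fuzzy sets to locked ones. For $a>0$, the fuzzy set $\{a/o\}$ is fixed by $s_i$ and $v$, and it becomes locked under $p_{y,b}$ and $\tau$.

Put $a_n=1-2^{-n}$. The instances of $\{a_1/o\}\Rightarrow\{a_2/o\}$ whose antecedents are not locked are therefore exactly $\{a_n/o\}\Rightarrow\{a_{n+1}/o\}$ for $n\ge1$. They entail $\{a_1/o\}\Rightarrow\{1/o\}$, but the stages from $\{a_1/o\}$ are just the fuzzy sets $\{a_n/o\}$. So the calculus is incomplete for a theory with one formula. ∎

*Remark 2.* When $e$ is accepted, the calculus is complete although $r^n(\{a_1/o\})$ is strictly increasing in $n$. By Lemmas 8 and 1, such a chain cannot occur under finite width. Hence finite width is not necessary in general, and strictness cannot be omitted from Theorem 11.

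## 6 Illustrative Examples

*Example 1.* (a) The multiplications $A\mapsto C\otimes A$ and differences $A\mapsto A\ominus C$ of [15, Example 1] are intensive, and the rotations considered there form a finite group. By Theorems 9 and 10(ii), finitely many of these operators give a calculus which is complete for finite theories over any $L$. For finite $Y$, one may add finitely many operators $f(A)(z)=\bigvee_y I(z,y)\otimes A(y)$ induced by fuzzy relations $I$. All entries are then below the identity, so Theorem 10(iii) applies.

(b) Let $Y=Y'\times\mathbb Z$, with the second coordinate representing time. Let $S$ be generated by the time shifts and by multiplications by finitely many degrees. Over any $L$, Theorem 12 gives completeness for formulas of finite support whenever the consequents of the theory use finitely many degrees. The two-valued case is the setting of [14].

(c) On $[0,1]^2$, let $S$ be generated by $s(a,b)=(0,a^\alpha)$ and $t(a,b)=(b^\beta,0)$, where $\alpha,\beta>0$. By Theorem 11, the calculus is complete for finite theories iff $\alpha\beta\ge1$. For $\alpha=1/2$ and $\beta=3$, it is complete although $S$ is infinite and uses the square root.

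*Example 2.* Corollary 6 shows that Theorem 9 needs a restriction on theories. Both finiteness requirements of Definition 7 are needed as well.

(a) Let $S$ consist of the identity and the operators $A\mapsto(\frac12-\frac1n)\wedge A$ on $[0,1]^{\{y,z\}}$, for $n\ge2$. All trajectories are non-increasing, but $S$ is not finitely generated. The formula $\{1/y\}\Rightarrow\{1/z\}$ entails $\{\frac12/y\}\Rightarrow\{\frac12/z\}$. Yet every stage from $\{\frac12/y\}$ has degree less than $\frac12$ at $z$.

(b) Put $\theta(x)=x-x^2/2$, and take the following generators on $[0,1]^4$:

$$s(X)=(\tfrac{x_1}2,\tfrac{x_2}2,0,0),\quad t(X)=(0,0,\theta(x_1),\theta(x_2)),\quad r(X)=(0,0,\min(1,2x_3),\min(1,2x_4)).$$

An infinite trajectory either uses only $s$ or is eventually constant. So none has an infinite bad subsequence. Under $r^kts^n$, the formula $(\frac12,0,0,0)\Rightarrow(0,\frac12,0,0)$ becomes $(0,0,a,0)\Rightarrow(0,0,0,a)$, where

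$$a=\min\bigl(1,\ 2^{k-n}(\tfrac12-2^{-n-3})\bigr).$$

For $k=n$, these degrees approach $\frac12$ from below, and no choice of $k,n$ gives $\frac12$. The remaining instances are trivial or have antecedents with positive first coordinate. Hence $(0,0,\frac12,0)\Rightarrow(0,0,0,\frac12)$ is entailed but not provable. The bound $N$ therefore cannot be replaced by the absence of infinite bad subsequences along trajectories.

## 7 Conclusion

For finite theories, the finiteness of $L$ and $Y$ in the completeness theorem of [15] can be replaced by finite width of the parameterization. Over chains, with finitely many attributes and finitely many generators with strict entries, this condition is exact. For finitely many semialgebraic generators on a finite power of the unit interval, it also makes entailment from finite rational theories decidable. Without it, there may be no effective complete calculus at all. We have not determined the complexity of entailment under finite width, and our proof gives no bound on the length of derivations.
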